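\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ones}{\boldsymbol{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\optz}{\mathrm{OPT}_{\ell_0}}
\newcommand{\opto}{\mathrm{OPT}_{\ell_1}}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The $\ell_1$-relaxation of sparse PCA without convexity:\\ sharp factors for polynomial objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse principal component analysis maximizes a semi-norm over the $k$-sparse vectors of the Euclidean unit ball. Dey, Mazumder, Molinaro and Wang showed that relaxing $\|x\|_0\le k$ to $\|x\|_1\le\sqrt k$ increases the optimal value by a factor of at most $2.95$ when $k\ge15$. The best factor valid for all $k$ is known to be $\sqrt2$. We remove the assumption that the objective is convex. For every semi-norm of a polynomial map of degree $d\le k$, and in particular for the absolute value of any such polynomial, the factor is at most $T_d(\sqrt2+O(\sqrt{d/k}))$, where $T_d$ is the Chebyshev polynomial. For each fixed $d$, the worst-case factor tends to exactly $T_d(\sqrt2)$ as $k\to\infty$. It equals $3$ for $d=2$ and every $k\ge2$, and it is infinite for $d>k$. The proof rounds a relaxed solution to a sparse complex vector that is unbiased for all polynomials of degree $d$.

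\smallskip
\noindent\textbf{Keywords.} $\ell_1$-relaxation, Sparse PCA, Polynomial optimization, Randomized rounding
\end{abstract}

\section{Introduction}

\paragraph{Sparse PCA.}
Given a covariance matrix $A$, sparse principal component analysis (SPCA) looks for a direction of large variance that involves few features:
\begin{equation}\label{eq:spca}
\max_x\ x^\top Ax\quad\text{s.t.}\quad\|x\|_2\le1,\ \|x\|_0\le k.
\end{equation}
Here $\|x\|_0$ counts the nonzero entries of $x$. Since $A$ is positive semidefinite, one may equivalently maximize the semi-norm $\sqrt{x^\top Ax}$.

\paragraph{The $\ell_1$-relaxation for semi-norms.}
Every feasible point of \eqref{eq:spca} has $\|x\|_1\le\sqrt k$, and using an $\ell_1$ bound in place of the cardinality constraint goes back to~\cite{JTU}. The main theorem of Dey, Mazumder, Molinaro and Wang~\cite{DMMW} says that, for any semi-norm objective and $k\ge15$, the relaxed optimal value is at most $2.95$ times the sparse one. It also says that a randomized rounding from~\cite{FKKD} recovers a $1/3.25$ fraction of the relaxed value with positive probability.

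The factor $2.95$ was lowered to $1+\sqrt{k/(k+1)}$ in~\cite{DMW}. Earlier results on the convex hull of the sparse vectors also apply. A lemma of Plan and Vershynin~\cite{PV} gives the factor $2$. Argyriou, Foygel and Srebro~\cite[Section 3]{AFS} give the factor $\sqrt2$, with an example showing that it is optimal as $k\to\infty$. Convex hull bounds for several components with a common support appear in~\cite{DMoW}.

\paragraph{Objectives that are not convex.}
All of these results need a convex objective, and many relatives of \eqref{eq:spca} do not have one. Covariance estimates corrected for missing data can be indefinite~\cite{LW}, as can the difference of two covariance matrices. Sparse tensor PCA~\cite{CdO} maximizes a form of degree $d$. Projection pursuit by third or fourth cumulants maximizes a cubic or a quartic.

For quadratic forms there are tools that do not need convexity. Loh and Wainwright~\cite{LW} compare the two maxima of $|x^\top Ax|$ with the factor $27$ and doubled sparsity. Oliveira's transfer principle~\cite[Lemma 5.1]{Oli} yields the factor $3+2/(k-1)$ at the same sparsity.

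For forms of degree $d$, with $d$ dividing $k$, one can combine two classical facts. By Maurey's sampling argument~\cite{Pis}, a relaxed point is an average of $(k/d)$-sparse vectors whose mean norm is at most $\sqrt{d+1}$. By Banach's theorem~\cite{Ban}, a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. Together these give the factor $(d+1)^{d/2}$. We know of no better bound in the literature for $d\ge3$.

\paragraph{Our result: the sharp factor in every degree.}
\emph{We prove that the comparison of~\cite{DMMW} holds for all polynomial objectives of degree $d\le k$, homogeneous or not, and that the optimal factor for large $k$ is}
\[
T_d(\sqrt2)=\tfrac12\big[(\sqrt2+1)^d+(\sqrt2-1)^d\big].
\]
The first values are $\sqrt2,\ 3,\ 5\sqrt2,\ 17$. Semi-norms are the case $d=1$, where the constant is that of~\cite{AFS}. Our contribution concerns $d\ge2$. On taking $d$-th roots, as one takes a square root in \eqref{eq:spca}, the loss is at most an absolute constant for all $d\le k$. The multilinear argument above loses $\sqrt{d+1}$ on this scale. As in~\cite{DMMW}, the bound comes from a rounding procedure that does not look at the objective.

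Several ingredients have earlier sources. Keeping coordinates with probability roughly proportional to $|x_i|$ is the idea of~\cite{FKKD,DMMW}. Becker, Klein, Slote, Volberg and Zhang~\cite{BKSVZ} combine random complex coordinates with extrapolation to prove dimension-free bounds for polynomials sampled on product sets. Our Lemma~\ref{lem:ellipse} is a finite-degree version of the known formula for the extremal function of a real ball, and ellipses are the standard tool there~\cite{Lun,BLM}. Lemma~\ref{lem:interp} is the symmetrization of Minsky and Papert~\cite{MP}. Lemma~\ref{lem:design} constructs $d$-wise independent bits of bounded weight with unequal marginals; for fair bits see~\cite{BHLV}. We prove these lemmas in the forms we need.

\section{Main results}

We write $[n]=\{1,\dots,n\}$, $e_i$ for the unit vectors, $\ones$ for the all-ones vector and $\im$ for the imaginary unit. For $z\in\Cx^n$ and $S\subseteq[n]$, the vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. We put $z\cdot z=\sum_iz_i^2$, without conjugation. For a random variable $V$, let $\|V\|_{L^d}=(\E|V|^d)^{1/d}$. The Chebyshev polynomial is defined by $T_d(\cos\theta)=\cos d\theta$, and we set
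\[
\psi(s)=T_d(\sqrt{1+s}),\qquad s\ge0.
\]

An \emph{objective of degree $d$} is a function $\Phi(x)=\phi(P(x))$, where $P:\R^n\to\R^{n'}$ is a polynomial map of degree at most $d$ and $\phi$ is a semi-norm, with $\phi(-y)=\phi(y)$. The basic example is $\Phi=|f|$ for a real polynomial $f$. Taking $P(x)=x$ gives the setting of~\cite{DMMW}. That paper does not require $\phi$ to be even, but replacing $\phi(x)$ by $\max\{\phi(x),\phi(-x)\}$ changes neither optimal value there. Define
\begin{align}
\optz&=\max\{\Phi(x):\|x\|_2\le1,\ \|x\|_0\le k\},\tag{Sparse}\label{eq:sparse}\\
\opto(\delta)&=\max\{\Phi(x):\|x\|_2\le1,\ \|x\|_1\le\delta\},\tag{Relaxed}\label{eq:relaxed}
\end{align}
and let $\opto=\opto(\sqrt k)$. Let $\rho(d,k)$ be the least number such that $\opto\le\rho(d,k)\optz$ for every $n$ and every objective of degree $d$.

Algorithm~\ref{alg} outlines the rounding for $k\ge4096\,d$. Smaller $k$ are handled by the variant in Section~\ref{sec:large}.

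\begin{algorithm}[H]
\caption{Complex randomized rounding}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a point $x$ feasible for \eqref{eq:relaxed}, and the parameters $d,k,\delta$
\State Set $\e=\sqrt{d/k}$, $\mu=(1-32\e)k$, $r=1/(4\e)$ and $\tau=\delta/\mu$
\State Form $Z$ from $x$ by independently replacing each entry with $0<|x_i|<\tau$ by $\mathrm{sign}(x_i)\tau\zeta_i$, where $\zeta_i$ is the variable of Lemma~\ref{lem:scalar}(b) with $p=|x_i|/\tau$
\State Accept $Z$ with the probability given after Lemma~\ref{lem:design}, which depends only on its support; otherwise repeat step 3
\State Output the list $\cL(Z)$ of $2d$ real points defined in \eqref{eq:list}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $1\le d\le k$ and every objective of degree $d$,
\[
\optz\le\opto\le\min\Big\{T_d\big(\sqrt2+C\sqrt{d/k}\big),\ 31^d\Big\}\cdot\optz.
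\]
More generally, for every $\delta\ge1$ we have $\opto(\delta)\le B\cdot\optz$, where
\[
B=\psi\Big(\big(1+C\sqrt{d/k}\big)\frac{\delta^2}{k}\Big).
\]
Moreover, any $x$ feasible for \eqref{eq:relaxed} can be rounded to a random list $\cL$ of at most $2d(d+1)$ points, all feasible for \eqref{eq:sparse}, such that every objective of degree $d$ satisfies
\begin{equation}\label{eq:round}
\Big(\E\max_{y\in\cL}\Phi(y)^2\Big)^{1/2}\ge\frac{\Phi(x)}{B}.
\end{equation}
\end{theorem}

The constant $C$ produced by the proof is large, and we have not optimized it.

Here is the idea. The argument of~\cite{DMMW} starts from a rounding with $\E X=x$ and applies Jensen's inequality. Without convexity we want the identity $\E P(Z)=P(x)$ instead. No nontrivial real rounding satisfies it, since $\E Z_i=x_i$ and $\E Z_i^2=x_i^2$ force $Z_i=x_i$. A complex rounding can, because imaginary noise cancels the variance of the real part. We round a small positive coordinate to $0$ or to about $\tau(1\pm\im)$, and we correct all higher moments with a rare jump to a large circle. A small change in the law of the support then makes $Z$ always $k$-sparse and preserves all moments up to degree $d$. Finally, $Z$ lies on the complexification of an ellipse of real feasible points. Extrapolating from that ellipse costs about $\psi(\|\Imag Z\|_2^2)$, and $\|\Imag Z\|_2^2$ is about $\delta^2/k$.

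The Chebyshev factor cannot be lowered.

\begin{theorem}\label{thm:lower}
Let $d,k\ge1$ and $\delta\ge1$. Suppose that $\opto(\delta)\le R\cdot\optz$ for every $n$ and every objective of degree $d$, where $R<\infty$. Then:
\begin{enumerate}
\item[(a)] $R\ge\psi((\delta-1)^2/k)$. This is already forced by absolute values of homogeneous polynomials at relaxed points with $\|x\|_2=1$.
\item[(b)] If $d$ is even, then $R\ge\psi(\delta^2/k)$.
\item[(c)] $d\le k$. If $d=k$ and $\delta=\sqrt k$, then $R\ge k^k/k!$.
\end{enumerate}
\end{theorem}

In degree two the answer is exact at every sparsity.

\begin{theorem}\label{thm:two}
For every $k\ge2$ we have $\rho(2,k)=3$.
\end{theorem}

\begin{corollary}
As $k\to\infty$, we have $\rho(d,k)=(1+o(1))\,T_d(\sqrt2)$ if $d=o(k^{1/3})$. If $d\to\infty$ and $d=o(k)$, then $\rho(d,k)^{1/d}\to1+\sqrt2$.
\end{corollary}

\begin{proof}
The zeros of $T_d$ lie in $[-1,1]$, so $0\le(\log T_d)'(a)\le d/(a-1)$ for $a>1$. Theorems~\ref{thm:main} and~\ref{thm:lower}(a) therefore give $\log\rho(d,k)=\log T_d(\sqrt2)+O(d\sqrt{d/k})$.
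\end{proof}

We note two further consequences. First, let $f$ be a real polynomial of degree $d\le k$, with maximum $f^+$ and minimum $f^-$ on the feasible set of \eqref{eq:sparse}. The objective $|f-(f^++f^-)/2|$ shows that, for $\|x\|_2\le1$ and $\|x\|_1\le\sqrt k$,
\[
f(x)\le f^++\tfrac12(\rho(d,k)-1)(f^+-f^-).
\]
Some dependence on $f^-$ is necessary: the polynomial $(\ones^\top x)^2/k-\|x\|_2^2$ has $f^+=0$ and takes positive values on the relaxation when $n>k$.

Second, $\psi(s)=\cosh(d\operatorname{arsinh}\sqrt s)\le\cosh(d\sqrt s)$. For $0<\gamma\le1$, a sparsity $k=O(d^2\delta^2/\gamma)$ thus suffices for $\opto(\delta)\le(1+\gamma)\optz$. For even $d$ this order is necessary, because $\psi(s)=T_{d/2}(1+2s)\ge1+d^2s/2$.

The exact value of $\rho(d,k)$ for $d\ge3$ remains open, as does its growth rate when $d$ is proportional to $k$. Since $(k^k/k!)^{1/k}\to e>1+\sqrt2$, the error term in Theorem~\ref{thm:main} cannot simply be deleted.

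\section{Proof of Theorem \ref{thm:main}}

\subsection{Preliminaries}\label{sec:pre}

\begin{lemma}\label{lem:psi}
The function $\psi$ is increasing, and:
\begin{enumerate}
\item[(a)] $\psi(s)\le2^{d-1}(1+s)^{d/2}$;
\item[(b)] $\E\,\psi(V)^2\le\psi(\|V\|_{L^d})^2$ for every bounded random variable $V\ge0$;
\item[(c)] $\sqrt2\,\psi(s)\le\psi(3s)$ for $s\ge1/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomial $T_d$ has leading coefficient $2^{d-1}$, and its zeros lie in $(-1,1)$ and are symmetric about $0$. Hence $\psi(s)^2=4^{d-1}\prod_{j=1}^d(s+a_j)$ with $a_j\in(0,1]$. This gives monotonicity and (a). The inequalities of H\"older and Minkowski give $\E\prod_j(V+a_j)\le\prod_j(\|V\|_{L^d}+a_j)$, which is (b). For (c), each of the $d$ ratios $(3s+a_j)/(s+a_j)$ is at least $(3s+1)/(s+1)\ge1+1/d$.
\end{proof}

A vector-valued set function $g$ has \emph{degree at most $d$} if $g(S)=\sum_{I\subseteq S,\,|I|\le d}g_I$ for some vectors $g_I$. For fixed $z\in\Cx^n$, the function $S\mapsto\Real P(z_S)$ has degree at most $d$, since a monomial of $P$ involves at most $d$ coordinates. Let $\bar g_S(j)$ be the average of $g$ over the $j$-element subsets of $S$.

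\begin{lemma}[Extrapolation]\label{lem:interp}
Let $j_0\ge0$, $m\ge1$ and $t\ge j_0+dm$ be integers, and put $y=(t-j_0)/m$. There are reals $c_0,\dots,c_d$, depending only on $y$ and $d$, such that
\[
g(S)=\sum_{\ell=0}^dc_\ell\,\bar g_S(j_0+\ell m),\qquad
\sum_{\ell=0}^d|c_\ell|\le2^d\binom yd\le e^{2y},
\]
whenever $|S|=t$ and $g$ has degree at most $d$.
\end{lemma}

\begin{proof}
A fixed $I\subseteq S$ lies in a fraction $\binom j{|I|}/\binom t{|I|}$ of the $j$-element subsets. So $\bar g_S(j)$ is a polynomial of degree at most $d$ in $j$, with $\bar g_S(t)=g(S)$. Lagrange interpolation gives the identity, with
\[
|c_\ell|=\frac{\prod_{0\le i\le d,\ i\ne\ell}(y-i)}{\ell!\,(d-\ell)!}\le\binom d\ell\binom yd.
\]
Finally, $2^d\binom yd\le(2y)^d/d!\le e^{2y}$.
\end{proof}

The next lemma rounds one coordinate. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:scalar}
Let $0<p<1$. There is a complex random variable $\zeta$ with $\E\zeta^j=p^j$ for all integers $j\ge1$, of each of the following two kinds.
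\begin{enumerate}
\item[(a)] $|\zeta|\le1$ and $\Pr(\zeta\ne0)\le2p$.
\item[(b)] Given $r\ge10$, put $q=125p/r^3$. With probability $q$ we have $|\zeta|=r$. Conditionally on the complementary event,
\begin{equation}\label{eq:base}
\zeta=\begin{cases}0&\text{with probability }\frac1{1+p},\\[2pt]
1+p\pm\im\sqrt{1+p}&\text{with probability }\frac p{2(1+p)}\text{ each}.\end{cases}
\end{equation}
Moreover, $\Pr(\zeta\ne0)/\Pr(\zeta=0)\le(1+4/r)p$.
\end{enumerate}
\end{lemma}

\paragraph{Independent rounding.}
From now on, fix $x$ feasible for \eqref{eq:relaxed}. Given $\mu>0$, let
\[
\tau=\delta/\mu,\qquad H=\{i:|x_i|\ge\tau\},\qquad J=\{i:0<|x_i|<\tau\},\qquad p_i=|x_i|/\tau.
\]
The $\ell_1$ constraint gives
\begin{equation}\label{eq:budget}
|H|+\sum_{i\in J}p_i\le\mu.
\end{equation}
For $i\in J$, take independent variables $\zeta_i$ from Lemma~\ref{lem:scalar}, with parameters $p_i$ and all of the same kind. Set $Z_i=\mathrm{sign}(x_i)\tau\zeta_i$ for $i\in J$, and $Z_i=x_i$ otherwise. Then $\E Z_i^j=x_i^j$ for all $i$ and $j$, and independence gives
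\begin{equation}\label{eq:unbiased}
\E P(Z)=P(x).
\end{equation}
We realize $Z$ as $W_S$ with $S$ and $W$ independent. The support $S$ contains $H$, and contains each $i\in J$ independently with probability $\Pr(\zeta_i\ne0)$. The entries of $W$ are independent. For $i\in J$, the entry $W_i$ has the law of $Z_i$ given $Z_i\ne0$, and $W_i=x_i$ otherwise.

\subsection{The Objective Value at a Complex Point}

For $z\in\Cx^n$ define
\[
\sigma(z)=\tfrac12\big(\|z\|_2^2+|1-z\cdot z|-1\big)\ge0,\qquad
y_z(\theta)=\frac{\Real z}{\sqrt{1+\sigma(z)}}\cos\theta+\frac{\Imag z}{\sqrt{\sigma(z)}}\sin\theta.
\]
The last term is omitted if $\sigma(z)=0$. Let
\begin{equation}\label{eq:list}
\cL(z)=\{y_z(j\pi/d):j=0,\dots,2d-1\}.
\end{equation}

\begin{lemma}\label{lem:ellipse}
Every point of $\cL(z)$ lies in the real unit ball and is supported in the support of $z$. Moreover,
\[
\phi(\Real P(z))\le\psi(\sigma(z))\max_{y\in\cL(z)}\Phi(y).
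\]
\end{lemma}

\begin{proof}
Write $\sigma=\sigma(z)$. Choose $z_0\in\Cx$ with $z_0^2=1-z\cdot z$, and write $(z,z_0)=\alpha+\im\beta$ with $\alpha,\beta\in\R^{n+1}$. Then
\[
\|\alpha\|_2^2-\|\beta\|_2^2=1,\qquad\alpha^\top\beta=0,\qquad\|\alpha\|_2^2+\|\beta\|_2^2=1+2\sigma.
\]
Hence $\|\beta\|_2^2=\sigma$ and $\|\alpha\|_2^2=1+\sigma$. If $\sigma=0$, then $z=y_z(0)$ is real with $\|z\|_2\le1$, and the lemma is clear. Otherwise $\alpha/\|\alpha\|_2$ and $\beta/\|\beta\|_2$ are orthonormal. Let $u,v$ be their projections onto the first $n$ coordinates. Then $y_z(\theta)=u\cos\theta+v\sin\theta$ is the projection of a unit vector, and its support lies in that of $z$.

The polynomial $\frac12[P(au+bv)+P(au-bv)]$ is even in $b$. Substituting $b^2=1-a^2$ turns it into a polynomial $Q(a)$ of degree at most $d$. The choices $(a,b)=(\cos\theta,\sin\theta)$ and $(a,b)=(\sqrt{1+\sigma},\im\sqrt\sigma)$ give
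\[
Q(\cos\theta)=\tfrac12\big[P(y_z(\theta))+P(y_z(-\theta))\big],\qquad Q(\sqrt{1+\sigma})=\Real P(z).
\]
Let $L_0,\dots,L_d$ be the Lagrange basis for the nodes $a_j=\cos(j\pi/d)$. For $a\ge1$ we have $(-1)^jL_j(a)\ge0$. Since $T_d(a_j)=(-1)^j$, it follows that $\sum_j|L_j(a)|=T_d(a)$. Therefore
\[
\phi(Q(a))\le\sum_j|L_j(a)|\,\phi(Q(a_j))\le T_d(a)\max_{y\in\cL(z)}\Phi(y).
\]
Take $a=\sqrt{1+\sigma}$.
\end{proof}

We will use two estimates for $\sigma$:
\begin{align}
\sigma(z)&\le\|\Imag z\|_2^2+\big|z\cdot z-\|x\|_2^2\big|&&\text{for all }z\in\Cx^n,\label{eq:sig1}\\
\sigma(W_U)&\le\|W_{U\cap J}\|_2^2&&\text{for all }U\subseteq H\cup J.\label{eq:sig2}
\end{align}
For the first, put $b=|z\cdot z-\|x\|_2^2|$. Then $\|z\|_2^2=\Real(z\cdot z)+2\|\Imag z\|_2^2\le\|x\|_2^2+b+2\|\Imag z\|_2^2$, while $|1-z\cdot z|\le1-\|x\|_2^2+b$. For the second, put $a=\|x_{U\cap H}\|_2^2\le1$ and $b=\|W_{U\cap J}\|_2^2$. Then $\|W_U\|_2^2=a+b$ and $|1-W_U\cdot W_U|\le1-a+b$.

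\subsection{Enforcing the Bound on the $\ell_0$-norm}

Discarding the outcomes with $|S|>k$ would destroy \eqref{eq:unbiased}. We instead transfer their contribution to smaller supports. For $i\in J$, let $o_i=\Pr(i\in S)/\Pr(i\notin S)$.

\begin{lemma}\label{lem:design}
Suppose that $|H|+\sum_{i\in J}o_i\le k-16\sqrt{dk}$. Then there is a random set $S^*$ with $|S^*|\le k$ such that $\Pr(S^*=U)\le2\Pr(S=U)$ for every $U$, and $\E g(S^*)=\E g(S)$ for every $g$ of degree at most $d$.
\end{lemma}

\begin{proof}
The function $U\mapsto g(H\cup U)$ has degree at most $d$. So we may remove $H$ from $S$, work with subsets of $J$, and require their size to be at most $K=k-|H|$. Put
\[
\Omega=\sum_{i\in J}o_i,\qquad m=\big\lceil3\sqrt{k/d}\,\big\rceil,\qquad\Delta=(d+1)m.
\]
Then $m\Delta\ge9k$ and $\Delta\le8\sqrt{dk}$, so $0\le\Omega\le K-2\Delta$.

The interval $D=\{K-2\Delta,\dots,K-\Delta-1\}$ splits into $m$ progressions of length $d+1$ and step $m$. Apply Lemma~\ref{lem:interp} to each progression and average. For $|S|=t>K$, writing $u=t-K+\Delta>\Delta$, we get
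\begin{equation}\label{eq:avg}
g(S)=\sum_{j\in D}c_j(t)\,\bar g_S(j),\qquad|c_j(t)|\le\frac1me^{2(u+\Delta)/m}\le\frac1me^{4u/m}.
\end{equation}
For $U\subseteq U'\subseteq J$ we have $\Pr(S=U')=\Pr(S=U)\prod_{i\in U'\setminus U}o_i$. Using \eqref{eq:avg} on all outcomes with $|S|>K$ therefore gives
\begin{equation}\label{eq:reweight}
\E g(S)=\sum_{|U|\le K}\Pr(S=U)\,(1+\eta(U))\,g(U).
\end{equation}
Here $\eta(U)=0$ if $|U|\notin D$, and for $|U|=j\in D$,
\[
\eta(U)=\sum_{t>K}c_j(t)\binom tj^{-1}\sum_{\substack{I\subseteq J\setminus U\\|I|=t-j}}\ \prod_{i\in I}o_i.
\]
The inner sum is at most $\Omega^{t-j}/(t-j)!$. After division by $\binom tj$, this bound becomes $\prod_{\ell=j+1}^t(\Omega/\ell)$. Every factor is at most $1$, since $j\ge\Omega$. The $u$ factors with $\ell>K-\Delta$ are each at most
\[
\frac{K-2\Delta}{K-\Delta}\le1-\frac\Delta k\le e^{-\Delta/k}.
\]
Since $4/m\le\Delta/(2k)$, we conclude that
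\[
|\eta(U)|\le\frac1m\sum_{u\ge1}e^{-u\Delta/(2k)}\le\frac{2k}{m\Delta}\le\frac29.
\]
The weights in \eqref{eq:reweight} are thus nonnegative and at most $2\Pr(S=U)$. Taking $g\equiv1$ shows that they sum to one. They define the law of $S^*\setminus H$.
\end{proof}

To draw $S^*$, draw $S$, reject it if $|S|>k$, and otherwise accept it with probability $(1+\eta(S\setminus H))/2$. This is step 4 of Algorithm~\ref{alg}. It takes two trials on average, and the inner sums defining $\eta$ are elementary symmetric polynomials.

\subsection{Concentration of the Quadratic Terms}\label{sec:conc}

In this subsection $\e=\sqrt{d/k}\le1/64$, and we use Lemma~\ref{lem:scalar}(b) with
\[
\mu=(1-32\e)k\ge k/2,\qquad r=\frac1{4\e}\ge16.
\]
By \eqref{eq:budget},
\[
|H|+\sum_{i\in J}o_i\le(1+16\e)\mu\le(1-16\e)k,
\]
so Lemma~\ref{lem:design} applies. Take $S^*$ independent of $W$, and let $Z^*=W_{S^*}$.

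\begin{lemma}\label{lem:conc}
There is an absolute constant $C$ such that $\|\sigma(Z^*)\|_{L^d}\le(1+C\e)\delta^2/k$.
\end{lemma}

\begin{proof}
We first study the independent rounding $Z$. Let $M$ be the number of $i\in J$ with $|\zeta_i|=r$. By \eqref{eq:budget},
\begin{equation}\label{eq:EM}
r^2\,\E M\le125\mu/r=500\e\mu.
\end{equation}
Let $\xi_i=0$ if $|\zeta_i|=r$, and $\xi_i=\zeta_i$ otherwise. From \eqref{eq:base},
\[
|\xi_i|^2\le6,\qquad\Pr(\xi_i\ne0)\le p_i,\qquad\E(\Imag\xi_i)^2\le p_i.
\]
Let $G_1,G_2,G_3$ be the sums over $J$ of $(\Imag\xi_i)^2$, $\Real(\xi_i^2)$ and $\Imag(\xi_i^2)$, each minus its mean. Since $\E\zeta_i^2=p_i^2$, we have
\begin{align*}
\tau^{-2}\|\Imag Z\|_2^2&\le\mu+|G_1|+r^2M,\\
\tau^{-2}\big|Z\cdot Z-\|x\|_2^2\big|=\Big|\sum_{i\in J}(\zeta_i^2-\E\zeta_i^2)\Big|&\le|G_2|+|G_3|+r^2M+r^2\E M.
\end{align*}
Together with \eqref{eq:sig1} and \eqref{eq:EM}, this gives the pointwise bound
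\begin{equation}\label{eq:V}
\sigma(Z)\le\frac{\delta^2}\mu V(Z),\qquad V(Z)=1+\frac{2r^2M}\mu+500\e+\frac{|G_1|+|G_2|+|G_3|}\mu.
\end{equation}

We use the moment form of Bernstein's inequality~\cite[Chapter 2]{BLMa}: a sum $G$ of independent centered real variables, each bounded by $b$ in absolute value and with total variance at most $v$, has $\|G\|_{L^d}=O(\sqrt{dv}+db)$. For each $G_j$ we may take $b=12$ and $v=36\mu$. Hence $\|G_j\|_{L^d}=O(\e\mu)$.

For the term involving $M$, put $\lambda=2dr^2/\mu=k/(8\mu)\le1/4$. As $M$ is a sum of independent indicators,
\[
\E\Big(1+\frac{2r^2M}\mu\Big)^d\le\E e^{\lambda M}\le e^{(e^\lambda-1)\E M}\le e^{2\lambda\E M}\le e^{2000\e d}.
\]
The triangle inequality now gives $\|V(Z)\|_{L^d}\le1+C_1\e$ for an absolute constant $C_1$.

The law of $Z^*$ has density at most $2$ with respect to that of $Z$, so \eqref{eq:V} also holds for $Z^*$. Because $V\ge1$,
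\[
\E V(Z^*)^d-1\le2\big(\E V(Z)^d-1\big)\le2\big((1+C_1\e)^d-1\big)\le(1+2C_1\e)^d-1.
\]
The last step uses the convexity of $t\mapsto(1+t)^d$. The lemma follows from $1/\mu\le(1+64\e)/k$.
\end{proof}

\subsection{Controlling the Objective Value for Large Degree}\label{sec:large}

The following variant is less precise, but works for every $d\le k$. Put $m=\lfloor k/d\rfloor$ and $K=dm$, so that $k/2<K\le k$. For any $\mu>0$, round independently using Lemma~\ref{lem:scalar}(a). The support size $N=|S|$ is a sum of independent indicators, and $\E N\le2\mu$ by \eqref{eq:budget}.

If $N\le K$, output $\cL=\cL(W_S)$. Otherwise choose, for each $\ell=0,\dots,d$, a uniformly random subset $U_\ell\subseteq S$ of size $\ell m$, and output $\cL=\bigcup_\ell\cL(W_{U_\ell})$. By Lemma~\ref{lem:ellipse}, the list consists of at most $2d(d+1)$ points feasible for \eqref{eq:sparse}.

\begin{lemma}\label{lem:large}
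Let $\Lambda=1$ if $N\le K$, and $\Lambda=2^d\binom NK$ otherwise. Then
\[
\Phi(x)\le\psi\Big(\frac{K\delta^2}{\mu^2}\Big)\,\E\Big[\Lambda\max_{y\in\cL}\Phi(y)\Big].
\]
If $\mu=K/(4e)$, then $\E\Lambda\le2$. If $\mu=K/100$, then $\E\Lambda^2\le2$.
\end{lemma}

\begin{proof}
By \eqref{eq:unbiased}, $P(x)=\E\Real P(W_S)$. When $N>K$, Lemma~\ref{lem:interp} with $j_0=0$ expresses $\Real P(W_S)$ as the expectation of $\sum_\ell c_\ell\Real P(W_{U_\ell})$ given $W$ and $S$. The coefficients satisfy
\[
\sum_\ell|c_\ell|\le2^d\prod_{i=0}^{d-1}\frac{N-im}{K-im}\le2^d\prod_{i=0}^{K-1}\frac{N-i}{K-i}=\Lambda.
\]
By \eqref{eq:sig2}, $\sigma(W_U)\le K\tau^2=K\delta^2/\mu^2$ whenever $|U|\le K$. The triangle inequality for $\phi$ and Lemma~\ref{lem:ellipse} prove the first claim.

By independence, $\E\binom NK\le(2\mu)^K/K!\le(2e\mu/K)^K$. For $\mu=K/(4e)$ this gives $\E\Lambda\le1+2^{d-K}\le2$.

If $N>K$, then $\Lambda^2\le16^N\le2^{-K}32^N$. Also $\E\,32^N\le e^{31\E N}\le e^{62\mu}$. For $\mu=K/100$ this gives $\E\Lambda^2\le1+2^{-K}e^{0.62K}\le2$.
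\end{proof}

\subsection{Conclusion of the Proof of Theorem \ref{thm:main}}

We first prove \eqref{eq:round}. Let $\e=\sqrt{d/k}$.

Suppose $\e\le1/64$, and take $\cL=\cL(Z^*)$ with $Z^*$ from Section~\ref{sec:conc}. Its points are feasible because $\|Z^*\|_0\le k$. Condition on $W$ and apply Lemma~\ref{lem:design} to $g(U)=\Real P(W_U)$. With \eqref{eq:unbiased}, this gives $\E\Real P(Z^*)=P(x)$. By Lemma~\ref{lem:ellipse}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:psi}(b),
\[
\Phi(x)\le\E\Big[\psi(\sigma(Z^*))\max_{y\in\cL}\Phi(y)\Big]\le\psi\big(\|\sigma(Z^*)\|_{L^d}\big)\Big(\E\max_{y\in\cL}\Phi(y)^2\Big)^{1/2}.
\]
Lemma~\ref{lem:conc} bounds the first factor by $B$.

Suppose instead that $\e>1/64$, so $k<4096\,d$. Use Lemma~\ref{lem:large} with $\mu=K/100$, and put $s=10^4\delta^2/K$. Since $\delta\ge1$, we have $s\ge1/d$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:psi}(c) give \eqref{eq:round} with $\psi(3s)$ in place of $B$. Now $3s\le6\cdot10^4\delta^2/k\le C\e\delta^2/k$ once $C$ is large enough, so $\psi(3s)\le B$.

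Every point of $\cL$ has value at most $\optz$. Applying \eqref{eq:round} to an optimal $x$ thus gives $\opto(\delta)\le B\cdot\optz$. For $\delta=\sqrt k$ we have $B=T_d(\sqrt{2+C\e})\le T_d(\sqrt2+C\e)$.

For the numerical bound, use Lemma~\ref{lem:large} with $\delta=\sqrt k$ and $\mu=K/(4e)$. By Lemma~\ref{lem:psi}(a),
\[
\opto\le2\psi(32e^2)\,\optz\le\big(2\sqrt{1+32e^2}\big)^d\,\optz\le31^d\,\optz.
\]
Finally, $\optz\le\opto$ because $\|x\|_1\le\sqrt k\,\|x\|_2$ for $k$-sparse $x$. \qed

\section{Proof of Theorem \ref{thm:lower}}

In each part we take $\Phi=|f|$ for a real polynomial $f$.

\emph{Part (a).} We compose the linear example of~\cite{AFS} with a homogenized Chebyshev polynomial. Let $(a,b)$ be the unit vector in the direction $(1,(\delta-1)/\sqrt k)$. In dimension $n+1$, set
\[
u=\Big(a,\frac b{\sqrt k},\dots,\frac b{\sqrt k}\Big),\qquad f(y)=\|y\|_2^d\;T_d\Big(\frac{u^\top y}{\|y\|_2}\Big).
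\]
Since $T_d$ has the parity of $d$, the function $f$ is a homogeneous polynomial of degree $d$. Any $k$ entries of $u$ have Euclidean norm at most one. Hence $|u^\top y|\le\|y\|_2$ for $k$-sparse $y$, and $\optz\le1$. For large $n$, the unit vector
\[
x=\Big(\sqrt{1-(\delta-1)^2/n},\ \frac{\delta-1}n,\dots,\frac{\delta-1}n\Big)
\]
has $\|x\|_1\le\delta$. As $n\to\infty$ we have $u^\top x\to\sqrt{1+(\delta-1)^2/k}$, so $f(x)\to\psi((\delta-1)^2/k)$.

\emph{Part (b).} Let
\[
f(y)=T_{d/2}\Big(1+\frac2k(\ones^\top y)^2-2\|y\|_2^2\Big).
\]
On the feasible set of \eqref{eq:sparse}, the argument of $T_{d/2}$ lies in $[-1,1]$, so $\optz\le1$. The point $x=(\delta/n)\ones\in\R^n$ is feasible for \eqref{eq:relaxed} when $n\ge\delta^2$. As $n\to\infty$, $f(x)\to T_{d/2}(1+2\delta^2/k)$. This equals $\psi(\delta^2/k)$ because $T_d=T_{d/2}\circ T_2$.

\emph{Part (c).} If $d>k$, then $f(y)=y_1\cdots y_{k+1}$ has $\optz=0<\opto(\delta)$. If $d=k$, take $f(y)=\sum_{|I|=k}\prod_{i\in I}y_i$. The inequality of arithmetic and geometric means gives $\optz=k^{-k/2}$, whereas $f((\sqrt k/n)\ones)\to k^{k/2}/k!$. \qed

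\section{Proof of Theorem \ref{thm:two}}

Theorem~\ref{thm:lower}(b) gives $\rho(2,k)\ge3$. For the upper bound we use Maurey's sampling argument, as in~\cite{Oli}, and subtract the variance of the sample explicitly.

Fix $x\ne0$ with $\|x\|_2\le1$ and $L=\|x\|_1\le\sqrt k$. If $\optz=0$, then $\opto=0$ by Theorem~\ref{thm:main}, so we may assume $\optz=1$. By the Hahn--Banach theorem there is a linear functional $h$ with $|h|\le\phi$ and $h(P(x))=\Phi(x)$. Write
\[
f(y)=h(P(y))=c+b^\top y+y^\top Ay.
\]
Then $|f|\le1$ on the feasible set of \eqref{eq:sparse}, and in particular $|c|\le1$. For a $k$-sparse unit vector $u$, the values $f(\pm u)$ show that
\[
|b^\top u|+u^\top Au\le1-c,\qquad-u^\top Au\le1+c.
\]
For $t\ge1$, the first inequality gives $f(tu)\le c+(1-c)t^2$. Hence every $k$-sparse $y$ satisfies
\begin{equation}\label{eq:quad}
f(y)\le1+(1-c)\max\{\|y\|_2^2-1,0\},\qquad-y^\top Ay\le(1+c)\|y\|_2^2.
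\end{equation}

Let $Y_1,\dots,Y_k$ be independent, each equal to $L\,\mathrm{sign}(x_i)e_i$ with probability $|x_i|/L$. The vectors
\[
X=\frac1k\sum_{j=1}^kY_j,\qquad X'=\frac{Y_1-Y_2}{\sqrt{2k}}
\]
are $k$-sparse. We have $\E X=x$, and $\E X'X'^\top$ is the covariance matrix of $X$. Therefore
\[
f(x)=\E f(X)-\E X'^\top AX'.
\]
Next, $\E\|X'\|_2^2\le L^2/k\le1$ and
\[
\|X\|_2^2=\frac{L^2}k+\frac1{k^2}\sum_{j\ne\ell}Y_j^\top Y_\ell.
\]
The first term is at most one. The second is nonnegative and has mean at most $\|x\|_2^2\le1$. So $\E\max\{\|X\|_2^2-1,0\}\le1$, and \eqref{eq:quad} gives
\[
\Phi(x)=f(x)\le1+(1-c)+(1+c)=3.
\]
This proves Theorem~\ref{thm:two}. \qed

\appendix

\section{Proof of Lemma \ref{lem:scalar}}\label{app}

Densities on a circle are taken with respect to $d\theta/(2\pi)$.

\emph{Part (a).} The Poisson kernel satisfies
\[
1+2\sum_{j\ge1}p^j\cos j\theta=\frac{1-p^2}{|e^{\im\theta}-p|^2}\ge\frac{1-p}{1+p}.
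\]
As a density on the unit circle, it has $j$-th moment $p^j$. Subtract the constant $(1-p)/(1+p)$ from this density and place the removed mass at $0$. No moment of order $j\ge1$ changes, and the mass left on the circle is $2p/(1+p)$.

\emph{Part (b).} Note that $q\le1/8$. Let $a_j$ be the $j$-th moment of the law \eqref{eq:base}. It is real, by symmetry under conjugation. Direct computation gives
\[
a_1=p,\qquad a_2=\frac p{1+p}\big((1+p)^2-(1+p)\big)=p^2,\qquad|a_j|\le p\,6^{j/2}.
\]
Put $b_j=(p^j-(1-q)a_j)/q$. Then $b_1=p$ and $b_2=p^2$. For $j\ge3$ we have $|b_j|\le p(1+6^{j/2})/q\le3^jp/q$. Since $r\ge10$,
\[
2\sum_{j\ge1}|b_j|r^{-j}\le0.22+\frac{2p}q\sum_{j\ge3}\Big(\frac3r\Big)^j\le0.22+\frac{2p}q\cdot\frac{40}{r^3}=0.86.
\]
Thus $1+2\sum_{j\ge1}b_jr^{-j}\cos j\theta$ is a probability density, and under it $re^{\im\theta}$ has $j$-th moment $b_j$. Draw $\zeta$ from this law with probability $q$, and from \eqref{eq:base} otherwise. Then
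\[
\E\zeta^j=qb_j+(1-q)a_j=p^j.
\]
Finally, $\Pr(\zeta=0)=(1-q)/(1+p)$. With $\beta=125/r^3\le1/8$, this gives
\[
\frac{\Pr(\zeta\ne0)}{\Pr(\zeta=0)}=\frac{p+q}{1-q}\le p\,\frac{1+\beta}{1-\beta}\le p(1+3\beta)\le p\Big(1+\frac4r\Big).
\]
This proves the lemma. \qed

\end{document}
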